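\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\real}{Re}

\allowdisplaybreaks

\begin{document}

\title[A nearly cubic query lower bound]{A nearly cubic membership query lower
bound for volumes and singular integrals over convex bodies}
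\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a randomized algorithm needs $d^3\eps^{-2}$ membership queries,
up to logarithmic factors, to compute the volume of a convex body in $\R^d$ with
relative error $\eps$, even if the body is nearly isotropic. The bound holds
for large $d$ and $\exp(-d^{1/150})\le\eps\le1/2$. For such bodies it matches the
Markov chain algorithm of Cousins and Vempala. The same lower bound holds for
the expectation of $\abs{x}^{-b}$ with $d/2\le b<d$, a function with infinite
variance. If $\eps$ is also below an absolute constant, it holds for the
centroid with Euclidean error $\eps$, where it is attained by a Markov chain
average.
\end{abstract}

\maketitle

\section{Introduction}

Let $G\subset\R^d$ be a convex body and let $\pi_G$ be the uniform distribution
on $G$. Suppose that $G$ is accessible only through an oracle which tells
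whether a given point belongs to it. Then $\pi_G$ is known up to the
normalizing constant $\vol(G)$. We ask how many oracle calls are needed to
compute this constant, or an expectation
\[
 \E_{\pi_G}(f)=\frac1{\vol(G)}\int_G f(x)\dint x
\]
of an explicitly given function $f$. One may think of a moment, say $f(x)=x_1$,
or of $f(x)=\abs{x}^{-d/2}$, where $\abs{\cdot}$ is the Euclidean norm. The
second function has infinite variance if $0$ is an interior point of $G$.

The standard tool is Markov chain Monte Carlo (MCMC). One runs a chain $(X_j)$
with Markov operator $P$ and stationary distribution $\pi_G$, discards $n_0$
steps and returns
\[
 S_{n,n_0}(f)=\frac1n\sum_{j=1}^nf(X_{j+n_0}).
\]
Motivated by singularities and moments, Rudolf and Schweizer \cite{RS15} bounded
the absolute mean error of $S_{n,n_0}$ for $f\in L_p$ with $p\in(1,2]$. For
reversible uniformly ergodic chains their leading term is
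$(n\cdot\gap(P))^{1/p-1}$, where $\gap(P)$ is the spectral gap. Hofstadler
\cite{Ho24} obtained the same order in $n$ from a spectral gap alone. This order
cannot be improved. But the argument for that hides the integrand from the
algorithm, so it does not apply to a fixed $f$. Nor does it say whether the
factor $1/\gap(P)$, about $d^2$ for the usual chains on an isotropic body,
belongs to the method or to the problem. Lower bounds in which the
distribution is part of the input were studied by Math\'e and Novak
\cite{MN07}.

The question has received most attention for the volume. Dyer, Frieze and
Kannan \cite{DFK91} found the first polynomial algorithm. Up to logarithmic
factors, the cost was reduced to $d^4\eps^{-2}$ queries by Lov\'asz and Vempala
\cite{LV06}, and to $d^3\eps^{-2}$ for well-rounded bodies by Cousins and Vempala
\cite{CV18}. For log-concave densities see \cite{KV24}. The cost of rounding a
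general body is a separate question, studied in \cite{JLLV,LPST26}.

In the other direction, Rademacher and Vempala \cite{RV08} proved that nearly
$d^2$ queries are necessary. Vempala \cite{Ve26} recently obtained nearly
quadratic bounds for linear optimization and sampling, and recovered the one
for the volume. For normalizing constants of smooth strongly log-concave
densities, Ge, Lee and Lu \cite{GLL20} proved the lower bound
$d^{1-o(1)}\eps^{-2+o(1)}$. To our knowledge, no superquadratic lower bound was
known for the volume of a well-rounded body. We show that the correct exponent
is three.

For nearly isotropic bodies, large $d$ and $\exp(-d^{1/150})\le\eps\le1/2$ we
obtain the following, always up to powers of $\log(d/\eps)$:
\begin{itemize}
\item The volume with relative error $\eps$ has query complexity
$d^3\eps^{-2}$.
\item The expectation of $\abs{x}^{-b}$, $d/2\le b<d$, with relative error $\eps$
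needs $d^3\eps^{-2}$ queries. This is sharp for $\eps\le d^{-1/2}$.
\item Let $\eps$ be below an absolute constant. The centroid with Euclidean
error $\eps$ has complexity $d^3\eps^{-2}$. One of its coordinates needs
$d^2\eps^{-2}$ queries, which is sharp for $\eps\le d^{-1/2}$. Both upper
bounds come from a Markov chain average.
\end{itemize}

The proof uses a ball with two independent families of random constraints. The
first family consists of half-spaces. It forces an algorithm to spend nearly
$d^2$ queries for each new region that it reaches in the thin shell carrying
the volume. The second family consists of curved constraints which are
practically invisible outside this shell. A region meets about $k$ of them,
with $k$ nearly $d$, and the volume is roughly proportional to $e^{-k}$. So the
algorithm has to determine $k$ up to $\eps$ from Poisson counts with variance
$k$. This takes $k\eps^{-2}$ regions.

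Several ingredients are borrowed. Intersections of many random half-spaces were
used by Nazarov \cite{Na03}, and for query lower bounds in \cite{CDNSW25}. Eldan
\cite{El11} deleted random caps in order to hide the volume from independent
samples, and \cite{GLL20} encodes a normalizing constant in the frequency of
hidden cells. The oracle which stops at the first violated constraint, and the
product structure that results, are from \cite{RV08}. Our analysis of the first
family combines the method of mixtures \cite{Ro70} with a Gaussian
perturbation, as in margin bounds \cite{LS02}. Here the perturbation is
complex.

\section{Main results}

We now state the results. Their proofs are in Section~\ref{sec:proofs}. Let $B$
be the closed Euclidean unit ball. By $\mathcal G_d$ we denote the class of
convex bodies $G\subset\R^d$ with
\[
 B\subseteq G\subseteq\sqrt d\,B
 \qquad\text{and}\qquad
 \tfrac12 I\preceq\Cov(\pi_G)\preceq2I .
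\]
A randomized algorithm $A_n$ asks at most $n$ membership queries. Each query
point, and the output $A_n(G)$, is a measurable function of the internal
randomness and the earlier answers. All other computations are free. For a
quantity $S(G)>0$ let $\comp_{\rm rel}(\eps,S)$ be the least $n$ for which some
$A_n$ satisfies
\[
 \Prob\bigl(\abs{A_n(G)-S(G)}\le\eps\,S(G)\bigr)\ge2/3
 \qquad\text{for all } G\in\mathcal G_d .
\]
For real or vector valued $S$ we define $\comp_{\rm abs}(\eps,S)$ in the same way,
with $\eps$ in place of $\eps S(G)$. Throughout we assume
\begin{equation}\label{eq:range}
 d\ge d_0\qquad\text{and}\qquad \exp(-d^{1/150})\le\eps\le1/2,
\end{equation}
where $d_0$ is a sufficiently large absolute constant. The letters $c$ and $C$
stand for positive absolute constants which may change from line to line.

We begin with the normalizing constant.

\begin{theorem}\label{thm:volume}
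Assume \eqref{eq:range}. Then
\[
 \frac{d^3\eps^{-2}}{\log^{150}(d/\eps)}
 \le\comp_{\rm rel}(\eps,\vol)\le d^3\eps^{-2}\log^C(d/\eps).
\]
\end{theorem}

The upper bound is that of \cite{CV18}, see Proposition~\ref{prop:CV}. The lower
bound carries over to every larger class of bodies. It also holds for
normalizing constants of log-concave functions given by an evaluation oracle,
since $\mathbf 1_G$ is such a function.

Note that the bound is a product, so the factor $d^3$ is not a one-time cost
of a burn-in or of rounding. Some restriction on $\eps$ is necessary, because
in a fixed dimension stratified sampling beats the order $\eps^{-2}$. We have
not optimized the number $150$, and $d_0$ is very large. The theorem identifies
the exponents of $d$ and $\eps$, but gives no useful numbers in moderate
dimensions. It makes no claim about stronger oracles or explicitly described
bodies.

Next we consider $f_b(x)=\abs{x}^{-b}$. For $G\in\mathcal G_d$ this function is
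integrable with infinite variance exactly when $d/2\le b<d$.

\begin{theorem}\label{thm:singular}
Assume \eqref{eq:range}, let $d/2\le b<d$ and put $S_b(G)=\E_{\pi_G}(f_b)$. Then
\[
 \frac{d^3\eps^{-2}}{\log^{150}(d/\eps)}
 \le\comp_{\rm rel}(\eps,S_b)\le(d^4+d^3\eps^{-2})\log^C(d/\eps).
\]
\end{theorem}

For $\eps\le d^{-1/2}$ the two bounds agree up to logarithmic factors. Thus the
order $\eps^{-p/(p-1)}$, which is optimal on the unit ball of $L_p$, does not
describe these examples. The order $\eps^{-2}$ is achievable however close $b$
is to $d$. The singularity shows in the dependence on the dimension instead.
By the next theorem, it costs one more factor $d$ than a first moment does.

\begin{theorem}\label{thm:mean}
Let $m(G)=\int x\dint\pi_G(x)$ be the centroid and $m_1(G)$ its first
coordinate. There is an absolute constant $\eps_0>0$ such that, under
\eqref{eq:range} and for $\eps\le\eps_0$,
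\begin{align}
 \frac{d^2\eps^{-2}}{\log^{150}(d/\eps)}
 &\le\comp_{\rm abs}(\eps,m_1)\le(d^3+d^2\eps^{-2})\log^C(d/\eps),
 \label{eq:coordinate}\\
 \frac{d^3\eps^{-2}}{\log^{150}(d/\eps)}
 &\le\comp_{\rm abs}(\eps,m)\le d^3\eps^{-2}\log^C(d/\eps).
 \label{eq:centroid}
\end{align}
\end{theorem}

The upper bounds follow from known results. The term $d^3$ pays for the
starting point, and the rest pays for an average along a chain with spectral
gap about $d^{-2}$. The lower bounds show that this price of the spectral gap
is unavoidable in the worst case, already for a linear integrand. Control
variates, adaptation and non-reversible chains can save at most logarithmic
factors in the term of order $\eps^{-2}$.

\section{Auxiliary results and proofs}\label{sec:proofs}

All $o(\cdot)$ terms refer to $d\to\infty$. They are uniform in $\eps$, in the
algorithm and in the remaining parameters. Inequalities are claimed for
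$d\ge d_0$. We set
\[
 \Lambda=\lceil3\log(d/\eps)\rceil,\qquad s=\Lambda,\qquad r=\Lambda^{-3},
 \qquad u=\Lambda^4,\qquad k=d/u^4 .
\]
By \eqref{eq:range},
\begin{equation}\label{eq:sizes}
 e^{-\Lambda}\le\eps^3/d^3,\qquad u^{30}\le d,\qquad u^{37}\le\log^{150}(d/\eps).
\end{equation}
For the lower bounds we only need algorithms with $1\le n\le e^\Lambda$, and we
assume this from now on. On bodies outside $\mathcal G_d$ an algorithm is
continued arbitrarily, with at most $n$ queries.

Let $\gamma$ be the standard Gaussian measure on $\R^d$. Let $\varphi$ and $\tail$
be the density and the upper tail of the standard normal distribution. For
$0<a\le a'$ we have $a\tail(a)\le\varphi(a)\le(a+1)\tail(a)$ and
$\tail(a')\le\tail(a)e^{-(a'^2-a^2)/2}$. For $x,y\in B$ it follows that
\begin{equation}\label{eq:overlap}
 \gamma\{g:\ip gx>a,\ \ip gy>a\}\le\tail(a)\exp(-a^2\abs{x-y}^2/8),
\end{equation}
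because $\ip g{x+y}>2a$ on this set and $\abs{x+y}^2\le4-\abs{x-y}^2$. We write
$\hat x=x/\abs x$. Recall that for a unit vector $v$ the cap
$\{\ip{\hat x}v\ge1/2\}$ has normalized surface measure at most $e^{-d/8}$.

Now we define the random body. Put
\[
 \alpha=\tail(u),\qquad M=\Bigl\lceil\frac{3d}{4u\varphi(u)}\Bigr\rceil,
 \qquad J=\frac k{\tail(s)} .
\]
Then $M\alpha=(3/4+o(1))\,d/u^2$ and $M+2J\le e^{0.6u^2}$. For $x\in B$ let
\[
 H(x)=\{g:\ip gx>u\},\qquad
 H^*(x)=\{\theta:\ip\theta x>s+su^3(1-\abs x)\}.
\]
Let $g_1,\dots,g_M$ be independent with distribution $\gamma$. Given a
measurable $\psi\colon\R^d\to[-1/2,1/2]$, let $\Theta$ be an independent Poisson
process on $\R^d$ with intensity $J(1+\psi)\gamma$. We write $\Prob_\psi$ for the
resulting probability and define
\[
 Q=\{x\in B: g_i\notin H(x)\text{ for all }i\},\qquad
 K=\{x\in Q:\Theta\cap H^*(x)=\emptyset\}.
\]
Since $x\mapsto\ip\theta x+su^3\abs x$ is convex, $K$ is a convex body. The input
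of the algorithm is $G=\sqrt d\,K$, and we regard its queries as queries to
$K$. We may assume that they lie in $B$. The shell mentioned in the
introduction is
\[
 \Sigma=\{x:1-u^{-3}\le\abs x\le1\}.
\]

For $\abs x=\rho\in(0,1]$ put
\[
 \kappa(\rho)=J\gamma(H^*(x))=J\tail(\tau(\rho)),\qquad
 \tau(\rho)=\frac{s+su^3(1-\rho)}{\rho}\ge s .
\]
The derivative $\kappa'(\rho)=Js(1+u^3)\rho^{-2}\varphi(\tau(\rho))$ is increasing
in $\rho$. Hence
\begin{equation}\label{eq:kappa}
 \kappa(1)=k,\qquad 0\le\kappa'\le2s^2u^3k=\frac{2d}{\Lambda^2},\qquad
 \kappa(1-u^{-3})\le J\tail(2s)\le e^{-\Lambda^2}.
\end{equation}
Finally, let
\[
 p_\psi(x)=\Prob_\psi(x\in K)
 =\bigl(1-\gamma(H(x))\bigr)^M\exp\Bigl(-J\int_{H^*(x)}(1+\psi)\dint\gamma\Bigr),
\]
and let $\mu_\psi$ be the probability measure on $B$ with density proportional
to $p_\psi$. The first factor contributes
$Mu\rho^{-2}\varphi(u/\rho)/(1-\tail(u/\rho))$ to the radial derivative of
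$-\log p_\psi$, and this expression increases with $\rho$. The second factor
contributes between $0$ and $2\kappa'(\rho)=o(d)$. Thus, for every unit vector
$v$ and almost every $\rho\in(0,1]$,
\begin{equation}\label{eq:radial}
 -\partial_\rho\log p_\psi(\rho v)\le(3/4+o(1))\,d,
 \quad\text{with equality if }\rho\ge1-2u^{-3}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:volume}}

We show that $\psi=0$ and the constant $\psi=5\eps/k$ lead to different
volumes, while the output of the algorithm has almost the same distribution in
both cases. The first lemma describes the geometry of $K$.

\begin{lemma}\label{lem:geometry}
The following hold for every $\psi$.
\begin{enumerate}
\item[(a)] Let $\nu$ be a finite rotation invariant measure on $B$ with a
positive density and let $F\colon B\to[0,1]$ be measurable. With
$\Prob_\psi$-probability at least $1-e^{-\Lambda}$,
\[
 \abs{\int_KF\dint\nu-\int_BFp_\psi\dint\nu}\le e^{-\Lambda}\int_Bp_\psi\dint\nu .
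\]
\item[(b)] We have $\int(1-\abs x)\dint\mu_\psi\le5/d$ and
$\int\kappa(\abs x)\dint\mu_\psi\ge k-1$.
\item[(c)] With probability $1-o(1)$ we have $B\subseteq G\subseteq\sqrt d\,B$, and
the mean and the covariance matrix of $\pi_G$ differ by $o(\eps)$ from those
of $\sqrt d\,x$ under $\mu_\psi$, in Euclidean and operator norm. If $\psi$ is
constant, then $G\in\mathcal G_d$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $a_1,a_2\in[0,\alpha]$ and $a_3\ge0$ we have
$1-a_1-a_2+a_3\le(1-a_1)(1-a_2)e^{2a_3}$. Therefore
$\Prob_\psi(x,y\in K)\le p_\psi(x)p_\psi(y)e^{\omega(x,y)}$ with
\[
 \omega(x,y)=2M\gamma(H(x)\cap H(y))+2J\gamma(H^*(x)\cap H^*(y)).
\]
Always $\omega\le2M\alpha+2k=o(d)$. If $\ip{\hat x}{\hat y}\le1/2$, then
\eqref{eq:overlap}, applied to $\hat x$ and $\hat y$, gives
\[
 \omega(x,y)\le2M\alpha e^{-u^2/8}+2ke^{-s^2/8}\le e^{-\Lambda^2/9}.
\]
Further, $e^{-k}\le p_\psi/p_0\le e^k$ and $p_0$ is rotation invariant. So the pairs
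with $\ip{\hat x}{\hat y}>1/2$ carry at most a fraction $e^{4k-d/8}$ of the measure
$p_\psi\nu\otimes p_\psi\nu$. It follows that
\[
 \Var\int_KF\dint\nu
 \le\bigl(2e^{-\Lambda^2/9}+e^{-d/8+o(d)}\bigr)\Bigl(\int p_\psi\dint\nu\Bigr)^2
 \le e^{-3\Lambda}\Bigl(\int p_\psi\dint\nu\Bigr)^2,
\]
and Chebyshev's inequality applies.

(b) Given $\hat x=v$, the density of $\abs x$ is proportional to
$\rho^{d-1}p_\psi(\rho v)$. By \eqref{eq:radial} its logarithmic derivative is at
least $d/5$. So $1-\abs x$ is stochastically smaller than an exponential
variable with mean $5/d$. The second assertion now follows from
\eqref{eq:kappa}.

(c) With probability at least $1-(M+2J)e^{-d/2}$, all $g_i$ and all points of
$\Theta$ have norm at most $2\sqrt d$. Then $d^{-1/2}B\subseteq K$. Apply (a) to
Lebesgue measure and to the $O(d^2)$ functions $1$, $(1+x_i)/2$ and
$(1+x_ix_j)/2$. With probability $1-o(1)$, each first and second moment of
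$\pi_K$ is within $O(e^{-\Lambda})$ of that of $\mu_\psi$. After scaling, the errors
in norm are $O(d^2e^{-\Lambda})=o(\eps)$. For constant $\psi$ the measure $\mu_\psi$
is rotation invariant, so by (b) the covariance of $\sqrt d\,x$ is
$(1-o(1))I$.
\end{proof}

The next proposition limits how much of the shell an algorithm can reach. Its
proof is postponed to Section~\ref{sec:cover}.

\begin{proposition}\label{prop:cover}
Consider a randomized algorithm which asks at most $n\le e^\Lambda$ membership
queries to $Q$, and whose internal randomness is independent of
$g_1,\dots,g_M$. With probability $1-o(1)$, its query points in $Q\cap\Sigma$ can
be covered by at most $nu^{31}/d^2$ closed balls of radius $r$ with centers in
$B$.
\end{proposition}

From this we obtain a bound on the information that the algorithm collects
about $\psi$.

\begin{proposition}\label{prop:info}
Let $A_n$ be an algorithm. There is a random variable $A_n^*$, defined without
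reference to $\psi$ and equal either to $A_n(G)$ or to a symbol $*$, with the
following properties. For every $\psi$ we have $\Prob_\psi(A_n^*=*)=o(1)$, and
the Kullback--Leibler divergence $\KL_\psi$ of the law of $A_n^*$ under
$\Prob_\psi$ from its law under $\Prob_0$ satisfies
\[
 \KL_\psi\le\norm\psi_\infty^2\,T,\qquad T=\frac{3nu^{27}}d+1 .
\]
\end{proposition}

\begin{proof}
We answer the queries while keeping track of an explored set $U\subseteq\R^d$,
which is empty at first. If $x\notin Q$, the answer is no. If $x\in Q$, we replace
$U$ by $U\cup H^*(x)$, look at $\Theta\cap U$ and answer accordingly. If this
replacement would give $J\gamma(U)>T$, we stop before looking and put
$A_n^*=*$. If we never stop, we put $A_n^*=A_n(G)$.

Consider the procedure without stopping. It is an algorithm with membership
queries to $Q$ whose internal randomness includes $\Theta$. Hence the covering
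of Proposition~\ref{prop:cover} exists with probability $1-o(1)$. If $x$ is
within distance $r$ of a center $w$, then
\[
 H^*(x)\subseteq\{\theta:\ip\theta w>s-1/s\}\cup\{\theta:\ip\theta{x-w}>1/s\}.
\]
The first set depends only on $w$ and has measure at most
$\tail(s-1/s)\le3\tail(s)$. The second has measure at most
$\tail(1/(sr))\le\tail(2s)$. For $x\in B\setminus\Sigma$ we have
$\gamma(H^*(x))\le\tail(2s)$. By \eqref{eq:kappa} the final set $U$ satisfies
\[
 J\gamma(U)\le3k\cdot\frac{nu^{31}}{d^2}+ne^{-\Lambda^2}\le T .
\]
This proves $\Prob_\psi(A_n^*=*)=o(1)$.

Now fix $Q$ and the internal randomness of $A_n$, whose law does not depend on
$\psi$. Let $U'$ be the set newly added to $U$ at some query. It is determined by
the earlier observations and is disjoint from the set explored before. Given
these observations, $\Theta\cap U'$ is a Poisson process with intensity
$J(1+\psi)\gamma$ on $U'$. The divergence of this observation is
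\[
 J\int_{U'}\bigl((1+\psi)\log(1+\psi)-\psi\bigr)\dint\gamma
 \le\norm\psi_\infty^2\,J\gamma(U').
\]
In the stopped procedure the numbers $J\gamma(U')$ add up to at most $T$. The
chain rule and the data processing inequality finish the proof.
\end{proof}

Now we prove the lower bound in Theorem~\ref{thm:volume}. By \eqref{eq:sizes} it
is enough to rule out algorithms with $n\le d^3\eps^{-2}u^{-37}$. Let
$\psi=5\eps/k$. Then Proposition~\ref{prop:info} gives
\[
 \KL_\psi\le\frac{25\eps^2u^8}{d^2}\Bigl(\frac{3d^2}{\eps^2u^{10}}+1\Bigr)=o(1).
\]
By Pinsker's inequality, uniformly over measurable sets $E$,
\begin{equation}\label{eq:tv}
 \Prob_\psi(A_n(G)\in E)=\Prob_0(A_n(G)\in E)+o(1).
\end{equation}
On the other hand, put $V_\psi=\int_Bp_\psi\dint x$. Jensen's inequality and
Lemma~\ref{lem:geometry}(b) yield
\begin{equation}\label{eq:volratio}
 \frac{V_0}{V_\psi}=\int e^{5\eps\kappa(\abs x)/k}\dint\mu_\psi(x)\ge e^{(5-o(1))\eps}.
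\end{equation}
By Lemma~\ref{lem:geometry}, with $\Prob_\psi$-probability $1-o(1)$ we have
$G\in\mathcal G_d$ and $\vol(G)=d^{d/2}V_\psi e^{o(\eps)}$. The same holds with $0$
in place of $\psi$. Since $(1+\eps)/(1-\eps)\le e^{3\eps}$, the correct outputs in
the two cases lie in two disjoint deterministic intervals. If $A_n$ succeeds
with probability $2/3$ on $\mathcal G_d$, one of these intervals has probability
at least $2/3-o(1)$ under $\Prob_0$ and at most $1/3+o(1)$ under $\Prob_\psi$.
This contradicts \eqref{eq:tv}.

\subsection{Proof of Theorem~\ref{thm:singular}}

For the lower bound we keep $n\le d^3\eps^{-2}u^{-37}$ and $\psi=5\eps/k$. Let
$\nu$ have density $\abs x^{-b}$ on $B$ and put $N_\psi=\int p_\psi\dint\nu$. By
Lemma~\ref{lem:geometry}(a), with $\Prob_\psi$-probability $1-o(1)$,
\[
 S_b(G)=d^{-b/2}\,\frac{\nu(K)}{\vol(K)}=d^{-b/2}\,\frac{N_\psi}{V_\psi}\,e^{o(\eps)},
\]
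and likewise with $0$ in place of $\psi$. We show that the numerator hardly
depends on $\psi$.

Let $\tilde\mu$ be the probability measure $p_0\nu/N_0$. Under $\tilde\mu$ the
density of $\abs x$ is proportional to $\rho^{d-b-1}p_0(\rho v)$. Since $b\ge d/2$,
\eqref{eq:radial} shows that its logarithmic derivative is at most $-d/5$ on
$[1-2u^{-3},1]$. Comparing the two halves of this interval gives
$\tilde\mu(\Sigma)\le e^{-d/(5u^3)}$. By \eqref{eq:kappa} we get
$\int\kappa(\abs x)\dint\tilde\mu=o(k)$, and by Jensen's inequality
\[
 \frac{N_\psi}{N_0}=\int e^{-5\eps\kappa(\abs x)/k}\dint\tilde\mu(x)\ge e^{-o(\eps)} .
\]
With \eqref{eq:volratio} this gives $N_\psi/V_\psi\ge e^{(5-o(1))\eps}N_0/V_0$. A
successful algorithm therefore contradicts \eqref{eq:tv} as before.

For the upper bound let $G\in\mathcal G_d$ and $V(\rho)=\vol(G\cap\rho B)$. Then
\[
 \int_G\abs x^{-b}\dint x=\int_0^\infty V(\rho)\,b\rho^{-b-1}\dint\rho .
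\]
The function $V$ is known for $\rho\le1$ and constant for $\rho\ge\sqrt d$, and
$V(\rho)\le V(e^{1/d}\rho)\le eV(\rho)$. For $\rho\ge1$ it can be estimated by
Proposition~\ref{prop:CV}. We first do so at the $O(d\log d)$ points $e^{j/d}$
in $[1,e^{1/d}\sqrt d]$, with relative error $1/2$ and failure probability
$d^{-2}$ each. With $d^4\log^Cd$ queries and with probability at least $0.99$ this
gives a known function $\bar V$ with $c\bar V\le V\le\bar V$. Let $R$ have density
proportional to $\bar V(\rho)\rho^{-b-1}$. The integral is a known multiple of
$\E Y$, where $Y=V(R)/\bar V(R)\in[c,1]$.

We estimate $\E Y$ by the multilevel method \cite{He01,Gi08}. Put $Y_0=0$. For
$j\ge1$ estimate $V(R)$ with relative error $2^{-j}$ and failure probability
$4^{-j}$, divide by $\bar V(R)$ and truncate to $[0,1]$. The result $Y_j$ satisfies
$\E(Y_j-Y)^2\le2\cdot4^{-j}$. Let $j_*=\lceil\log_2(C/\eps)\rceil$. For each
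$1\le j\le j_*$ average $j_*4^{j_*-j}$ independent copies of $Y_j-Y_{j-1}$, where both
terms of a copy use the same $R$. The sum of these averages estimates $\E Y$
with mean square error $O(4^{-j_*})$, at a cost of $d^3\eps^{-2}\log^C(d/\eps)$
queries. It remains to apply Chebyshev's inequality and to divide by an
estimate of $\vol(G)$ with relative error $\eps/4$.

\subsection{Proof of Theorem~\ref{thm:mean}}

For a unit vector $v$ we use
\[
 \psi_v(\theta)=-\delta\sign\ip\theta v,\qquad
 \delta=\frac{8\eps\sqrt d}{sk}\le\frac{\eps u^4}{\sqrt d}.
\]
We claim that there is a number $\lambda\ge3\eps$, independent of $v$, such that
with $\Prob_{\psi_v}$-probability $1-o(1)$
\begin{equation}\label{eq:shift}
 G\in\mathcal G_d\qquad\text{and}\qquad\abs{m(G)-\lambda v}=o(\eps).
\end{equation}
By rotation we may take the first coordinate vector for $v$. Then
$p_{\psi_v}=p_0e^{\delta\Delta}$, where
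\[
 \Delta(x)=J\int_{H^*(x)}\sign\theta_1\dint\gamma(\theta)
 =J\int_{\tau(\abs x)}^\infty
 \Bigl(1-2\tail\Bigl(\frac{a\hat x_1}{\sqrt{1-\hat x_1^2}}\Bigr)\Bigr)\varphi(a)\dint a .
\]
Here we have conditioned on $\ip\theta{\hat x}=a$. The function $\Delta$ is odd in
$x_1$ and has the sign of $x_1$. For $a\ge s$ the absolute value of the bracket is
at most $a\abs{\hat x_1}$, and it is at least $s\abs{\hat x_1}/2$ if
$\abs{\hat x_1}\le1/s$. Put $\xi=\sqrt d\,\hat x_1$. Since $J\varphi(s)\le2sk$, we obtain
\[
 \delta\abs{\Delta(x)}\le16\eps\abs\xi,\qquad\text{and}\qquad
 \delta\abs{\Delta(x)}\ge4\eps\abs\xi\,\frac{\kappa(\abs x)}k
 \quad\text{if }\abs\xi\le\frac{\sqrt d}s .
\]

Under $\mu_0$ the direction $\hat x$ is uniform and independent of $\abs x$. For
unit vectors $w$, the even moments of $\sqrt d\ip{\hat x}w$ are at most those of a
standard normal variable. So the first inequality shows that
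$e^{\delta\Delta}$, and hence the density of $\mu_{\psi_v}$ with respect to $\mu_0$, is
within $O(\eps)$ of $1$ in $L_2(\mu_0)$. By the Cauchy--Schwarz inequality, the
covariance of $\sqrt d\,x$ under $\mu_{\psi_v}$ is within $O(\eps)+o(1)$ of $I$. By
symmetry its mean has the form $\lambda v$. The second inequality and
Lemma~\ref{lem:geometry}(b) give
\begin{align*}
 (1+O(\eps))\,\lambda&=\int\sqrt d\,x_1\sinh(\delta\Delta)\dint\mu_0\\
 &\ge4\eps\int\abs x\,\frac{\kappa(\abs x)}k\dint\mu_0\cdot
 \int_{\{\abs\xi\le\sqrt d/s\}}\xi^2\dint\mu_0=(4-o(1))\,\eps .
\end{align*}
For small $\eps_0$, \eqref{eq:shift} now follows from
Lemma~\ref{lem:geometry}(c). Under $\Prob_0$ it holds with $\lambda=0$.

If $n\le d^2\eps^{-2}u^{-37}$, then Proposition~\ref{prop:info} gives
$\KL_{\psi_v}\le3u^{-2}+\delta^2=o(1)$, so \eqref{eq:tv} holds for $\psi_v$. With
probability $1-o(1)$, a correct estimate of $m_1$ is below $3\eps/2$ under
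$\Prob_0$ and above $3\eps/2$ under $\Prob_{\psi_v}$. This proves the lower bound
in \eqref{eq:coordinate}.

If $n\le d^3\eps^{-2}u^{-37}$, then $\KL_{\psi_v}=o(d)$ for every $v$. Take a maximal
set of unit vectors with mutual distances at least $1$. By the bound on caps it
has at least $e^{d/8}$ elements. The open balls $E_v$ with centers $\lambda v$ and
radius $3\eps/2$ are disjoint, so one of them satisfies
$\Prob_0(A_n^*\in E_v)\le e^{-d/8}$. If $A_n$ estimates $m$ successfully, then
\eqref{eq:shift} implies $\Prob_{\psi_v}(A_n^*\in E_v)\ge1/2$. Hence
$\KL_{\psi_v}\ge d/16-\log2$. This contradiction proves the lower bound in
\eqref{eq:centroid}.

For the upper bounds, generate a starting point by Proposition~\ref{prop:CV} and
average along $N$ steps of the chain in Proposition~\ref{prop:chain}. For a
stationary start, each coordinate of the average has mean square error at most
$2\Var_{\pi_G}(x_i)/(N\gap(P))\le4/(N\gap(P))$, see \cite{Ru12}. The actual start
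changes probabilities by at most $1/100$. By Chebyshev's inequality,
$N=d^2\eps^{-2}\log^C(d/\eps)$ steps suffice for $m_1$, and $d$ times as many
suffice for $m$.

\subsection{Proof of Proposition~\ref{prop:cover}}\label{sec:cover}

For a fixed $x\in\Sigma$ the set $H(x)$ contains about $M\alpha$ of the vectors $g_i$.
If $x\in Q$, it contains none. We construct a martingale which bets on this
event. It needs to know $x$ only up to a large complex perturbation, and this
makes it affordable to bet on all $x$ at once.

Put
\[
 \sigma^2=u^4/d,\qquad t=d/u^{25}\ge u^5 .
\]
Let $z$ be a standard complex Gaussian vector in $\mathbb C^d$, with density
proportional to $e^{-\abs z^2}$. We extend $\ip\cdot\cdot$ bilinearly to
$\mathbb C^d$. Define the entire function
\[
 \chi(\zeta)=\Bigl(\frac{\sin w}{w}\Bigr)^{2u^2},\qquad w=u(\zeta-u)-6 .
\]
We have $\sin w/w=\frac12\int_{-1}^1e^{i\omega w}\dint\omega$. One integration by parts
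shows that this function and all its derivatives are bounded by
$\min\{1,2/\abs w\}$ on the real line. For $\zeta\le u$ we have $\abs w\ge6$. So the
Leibniz rule gives, for real $\zeta$ and all $j\ge0$,
\begin{equation}\label{eq:derivatives}
 |\chi^{(j)}(\zeta)|\le(2u^3)^j\max\{\mathbf 1_{\{\zeta>u\}},e^{-2u^2}\}.
\end{equation}
For a Borel set $D\subseteq\R^d$ and $y\in\mathbb C^d$ put
\[
 I_D(y)=\int_D\chi(\ip gy)\dint\gamma(g).
\]

\begin{lemma}\label{lem:complex}
Let $x\in\Sigma$, let $y=x+\sigma z$ and let $D$ be a Borel set. Each of the
following inequalities holds with probability at least $1-e^{-u^2}$:
\begin{align}
 \abs{I_D(y)}&\le7\bigl(\gamma(D\cap H(x))+e^{-2u^2}\gamma(D)+e^{-3t}\bigr),
 \label{eq:upper}\\
 \real I_{\R^d}(y)&\ge c\,\alpha/u .\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
By Taylor expansion, \eqref{eq:derivatives} and dominated convergence,
$I_D(y)=\sum_{j\ge0}F_j(z)$ with the homogeneous polynomials
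\[
 F_j(z)=\frac{\sigma^j}{j!}\int_D\chi^{(j)}(\ip gx)\ip gz^j\dint\gamma(g).
\]
Let $h=\mathbf 1_D\max\{\mathbf 1_{H(x)},e^{-2u^2}\}$. From
$\E\bigl[\ip gz^j\,\overline{\ip{g'}z}^{\,j}\bigr]=j!\,\ip g{g'}^j$ we get
\[
 \norm{F_j}_2^2\le\frac{(2u^3\sigma)^{2j}}{j!}
 \iint h(g)h(g')\abs{\ip g{g'}}^j\dint\gamma(g)\dint\gamma(g').
\]
We apply Proposition~\ref{prop:hyper} with exponent $u^2$, and then the
Cauchy--Schwarz inequality. With $\beta=8u^8\sigma^2=8u^{12}/d$ this gives
\begin{align*}
 \norm{I_D(y)}_{u^2}^2&\le\Bigl(\sum_ju^j\norm{F_j}_2\Bigr)^2
 \le2\sum_j(2u^2)^j\norm{F_j}_2^2\\
 &\le2\iint h(g)h(g')e^{\beta\abs{\ip g{g'}}}\dint\gamma(g)\dint\gamma(g')\\
 &\le2e\Bigl(\int h\dint\gamma\Bigr)^2
 +2\,\E\bigl[e^{\beta\abs X}\mathbf 1_{\{\abs X>1/\beta\}}\bigr],
\end{align*}
where $X$ is the inner product of two independent vectors with law $\gamma$. Let
$a=1/(2\beta d)$, so that $\beta\le a\le1/2$. Since
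$\E e^{\pm aX}=(1-a^2)^{-d/2}\le e^{da^2}$, the last expectation is at most
\[
 2\exp\Bigl(da^2-\frac{a-\beta}\beta\Bigr)
 =2\exp\Bigl(1-\frac d{256u^{24}}\Bigr)\le e^{-6t}.
\]
By Markov's inequality, $\abs{I_D(y)}\le e\norm{I_D(y)}_{u^2}$ with probability at
least $1-e^{-u^2}$. As $e\sqrt{2e}<7$, this proves \eqref{eq:upper}.

For \eqref{eq:lower} put $\vartheta=\ip yy$. The polynomial
$\vartheta-\abs x^2=2\sigma\ip xz+\sigma^2\ip zz$ has degree two, and its $L_2$-norm is at
most $2\sigma+\sigma^2\sqrt{2d}\le4u^{-11}$. By Proposition~\ref{prop:hyper} and
Markov's inequality, $\abs{\vartheta-1}\le3u^{-3}$ with probability at least
$1-e^{-u^2}$. In this case
\[
 I_{\R^d}(y)=\int_\R\chi(\zeta)\,\frac{e^{-\zeta^2/(2\vartheta)}}{\sqrt{2\pi\vartheta}}\dint\zeta .
\]
Indeed, if $\chi(\zeta)$ is replaced by $e^{i\omega\zeta}$, both sides equal
$e^{-\omega^2\vartheta/2}$, and $\chi$ is the Fourier transform of a compactly supported
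complex measure.

The range $\abs\zeta>2u$ contributes at most $e^{-u^2}=o(\alpha/u)$ in absolute value.
For $\abs\zeta\le2u$ the kernel equals $(1+O(1/u))\varphi(\zeta)$, so its real part is
at least $\varphi(\zeta)/2$. The function $\chi$ is nonnegative on $\R$, and it is at
least $2/3$ if $\abs{\zeta-u-6/u}\le u^{-2}$. On this interval
$\varphi(\zeta)\ge c\varphi(u)\ge cu\alpha$. This proves \eqref{eq:lower}.
\end{proof}

Now we prove the proposition. We may assume that the algorithm is deterministic
and asks exactly $n$ queries, all in $B$. Put
\[
 L=\lfloor nu^{31}/d^2\rfloor+1\le n .
\]
We show that, with probability $1-o(1)$, there are no $L$ query points in
$Q\cap\Sigma$ with mutual distances greater than $r$. A maximal separated subset
of these query points then provides the centers.

\medskip\noindent\emph{Step 1: A modified oracle.}
Let $\eta=e^{-2\Lambda}/M$ and note that $\eta\ge e^{-t}$. The oracle maintains cells
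$D_1,\dots,D_M$, all equal to $\R^d$ at first. Given a query $x$, it considers
$i=1,2,\dots,M$ in turn and declares whether $g_i\in H(x)$, as follows.
\begin{itemize}
\item If $\gamma(H(x)\mid D_i)\notin[\eta,1-\eta]$, it declares the more likely
alternative without looking at $g_i$.
\item Otherwise it \emph{inspects} $i$. It declares the truth, and replaces $D_i$
by the one of $D_i\cap H(x)$ and $D_i\setminus H(x)$ which contains $g_i$.
\end{itemize}
At the first declaration ``$g_i\in H(x)$'' it stops and answers no. If there is
none, it answers yes.

Given the history at any stage, the $g_i$ are independent with laws
$\gamma(\,\cdot\mid D_i)$. Hence the expected number of wrong declarations is at
most $nM\eta\le e^{-\Lambda}$. So the run agrees with the true run with probability
$1-o(1)$, and we study the modified run from now on. Let $\mathcal Y$ be the set of
queries answered yes.

With probability $1-o(1)$ the final cells satisfy
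\begin{equation}\label{eq:typical}
 \sum_{x\in\mathcal Y}\sum_{i=1}^M\gamma(H(x)\mid D_i)\le1
 \qquad\text{and}\qquad
 \prod_{i=1}^M\gamma(D_i)\ge e^{-nu^2}.
\end{equation}
For the first inequality, the sum is at most the conditional expectation of the
number of wrong declarations, and Markov's inequality applies. For the second,
a complete history is determined by the indices at which the oracle stopped.
Thus there are at most $(M+1)^n$ histories. The product is the probability of
the history, and $(M+1)^ne^{-nu^2}=o(1)$.

Call $i$ \emph{heavy} once $\gamma(D_i)<e^{-t}$. Under \eqref{eq:typical}, the
number of heavy indices is at most
\begin{equation}\label{eq:heavy}
 nu^2/t\le Ld/u^4 .
\end{equation}
We say that $i$ is \emph{discovered} at the first inspection which finds
$g_i\in H(x)$. At most $n$ indices are discovered. Before the discovery,
$\gamma(D_i)\ge1-n\alpha\ge1/2$. Immediately after it, $D_i\subseteq H(x)$ and
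$\gamma(D_i)\ge\eta/2$.

\medskip\noindent\emph{Step 2: A mixture of martingales.}
Fix $\mathbf y=(y_1,\dots,y_L)\in(\mathbb C^d)^L$ and put
\[
 q_l(D)=\real I_D(y_l)/\gamma(D).
\]
Along the run we maintain an $M\times L$ matrix $(a_{il})$. Initially
$a_{il}=q_l(\R^d)$ and all entries are active. After an inspection of $i$ we do
the following.
\begin{enumerate}
\item[(i)] Each active entry $a_{il}$ of row $i$ is replaced by $q_l(D_i)$, with
the new cell $D_i$.
\item[(ii)] If $i$ has just been discovered, all entries of row $i$ become
inactive, except for the first one of largest absolute value.
\item[(iii)] If $i$ is heavy, all entries of row $i$ become inactive.
\end{enumerate}
Inactive entries keep their values. When a cell $D$ is split, $q_l(D)$ is the
average of the values of $q_l$ on the two parts, weighted by their conditional
probabilities. So the row sums $R_i=\sum_la_{il}$ are martingales. An inspection
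changes only one row. Therefore
\[
 Z=\prod_{i=1}^M(1-R_i/20)
\]
is a martingale as well.

We stop $Z$ before the first inspection for which one of the two possible
outcomes would give $\abs{R_i}>10$. This does not affect the run of the
algorithm. Let $W(\mathbf y)$ be the final value of the stopped martingale divided
by its initial value. If $\abs{R_i}>10$ initially, put $W(\mathbf y)=0$ instead. Then
$W(\mathbf y)\ge0$ and $\E W(\mathbf y)\le1$. Let $z_1,\dots,z_L$ be independent copies of
$z$, and let $\Gamma$ be the law of $(\sigma z_1,\dots,\sigma z_L)$. By Fubini's theorem
and Markov's inequality, with probability at least $1-1/d$,
\begin{equation}\label{eq:mixture}
 \int W\dint\Gamma\le d .
\end{equation}

\medskip\noindent\emph{Step 3: Separated points make the mixture large.}
Fix a history which satisfies \eqref{eq:typical} and contains points
$x_1,\dots,x_L\in\mathcal Y\cap\Sigma$ with mutual distances greater than $r$. It
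remains to show that \eqref{eq:mixture} fails for this history.

Let $\mathcal D$ consist of $\R^d$ and of both possible outcomes of every inspection
in the history. It has at most $2nM+1$ elements. Put $y_l=x_l+\sigma z_l$. By
Lemma~\ref{lem:complex}, with probability at least
$1-L(2nM+2)e^{-u^2}\ge1/2$, the inequalities \eqref{eq:upper} and
\eqref{eq:lower} hold for all pairs $(x_l,y_l)$ and all $D\in\mathcal D$. Call such a
$\mathbf y$ good, and fix one.

Only rows which are not yet heavy are updated. So each cell $D$ that is used
in an update, or would be used for the other outcome, satisfies
$\gamma(D)\ge\eta e^{-t}\ge e^{-2t}$. For these cells and for $\R^d$, \eqref{eq:upper}
gives
\begin{equation}\label{eq:entry}
 \abs{q_l(D)}\le7\gamma(H(x_l)\mid D)+e^{-u^2}.
\end{equation}
For the cell of an undiscovered index this is at most $14\alpha+e^{-u^2}$, and so
$\abs{R_i}\le1$.

Suppose next that $D$ results from a discovery at the query $x$. At most one
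$x_l$ is within distance $r/2$ of $x$. For all other $l$, \eqref{eq:overlap} gives
\[
 \gamma(H(x_l)\mid D)\le\frac{2\alpha}{\eta}\,e^{-u^2r^2/32}
 =2M\alpha\,e^{2\Lambda-\Lambda^2/32},
\]
and hence $\abs{q_l(D)}\le e^{-3\Lambda}$. Rule (ii) spares an entry of largest
absolute value. So all entries which it deactivates have absolute value at most
$e^{-3\Lambda}$. By \eqref{eq:entry} the remaining entry is at most $8$ in
absolute value, at this update and at all later ones. Thus $\abs{R_i}\le9$ for
both outcomes of every inspection, and $Z$ is never stopped.

At the end, an entry of a row which is not heavy is either active or was
deactivated by rule (ii). By \eqref{eq:typical} and \eqref{eq:entry},
\[
 \sum_{i\text{ not heavy}}\abs{R_i}\le nLe^{-3\Lambda}+7+MLe^{-u^2}\le8 .
\]
Together these rows contribute a factor of at least $1/2$ to the final value of
$Z$. Each heavy row also contributes at least $1/2$. By \eqref{eq:lower}, the
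initial value of $Z$ is at most
\[
 \exp(-cLM\alpha/u)\le\exp(-cLd/u^3).
\]
Using \eqref{eq:heavy}, we obtain for every good $\mathbf y$
\[
 W(\mathbf y)\ge\tfrac12\exp\bigl(cLd/u^3-Ld/u^4\bigr).
\]

Finally, the law of $(x_l+\sigma z_l)_{l\le L}$ has a density with respect to $\Gamma$
whose second moment is $\exp(2\sum_l\abs{x_l}^2/\sigma^2)\le\exp(2Ld/u^4)$. By the
Cauchy--Schwarz inequality, the good $\mathbf y$ have $\Gamma$-measure at least
$\frac14\exp(-2Ld/u^4)$. Consequently
\[
 \int W\dint\Gamma\ge\frac18\exp\Bigl(\frac{Ld}{u^3}\Bigl(c-\frac3u\Bigr)\Bigr)>d .
\]
So \eqref{eq:mixture} fails, and Proposition~\ref{prop:cover} is proved.

\appendix
\section{Hypercontractivity and two algorithms}

The lower bounds use the following form of Gaussian hypercontractivity, see
\cite[Chapter~5]{Ja97}.

\begin{proposition}\label{prop:hyper}
Let $F$ be a real or complex polynomial of degree at most $j$ in finitely many
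independent real Gaussian variables. Then
$\norm F_q\le(q-1)^{j/2}\norm F_2$ for all $q\ge2$.
\end{proposition}

The next two results enter only the upper bounds. The first is due to Cousins
and Vempala \cite{CV18}.

\begin{proposition}\label{prop:CV}
Let $G$ be a convex body with $B\subseteq G\subseteq\sqrt d\,B$, given by a membership
oracle, and let $\eps',\delta'\in(0,1/2]$. With
$Cd^3\eps'^{-2}\log^C(d/(\eps'\delta'))$ queries one can compute a number which, with
probability at least $1-\delta'$, approximates $\vol(G)$ with relative error
$\eps'$. With $Cd^3\log^C(2d)$ queries one can generate a point whose law is within
total variation distance $1/100$ of $\pi_G$.
\end{proposition}

The second concerns the In-and-Out chain of Kook, Vempala and Zhang
\cite{KVZ24}. It combines their contraction and cost estimates with Klartag's
bound $C\norm{\Cov(\pi_G)}\log d$ on the Poincar\'e constant \cite{Kl23}. Markov's
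inequality turns their expected cost into a fixed budget.

\begin{proposition}\label{prop:chain}
Let $G\in\mathcal G_d$ and $N\ge2$. There is a Markov chain, reversible with respect
to $\pi_G$, with
\[
 \gap(P)=1-\norm{P-\E_{\pi_G}}_{L_2\to L_2}\ge\frac{c}{d^2\log^C(dN)} .
\]
Given a starting point with law $\pi_G$, its first $N$ steps can be simulated with
at most $CN\log^C(dN)$ membership queries, outside an event of probability
$1/100$.
\end{proposition}

\end{document}
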